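\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Loc}[1]{#1\text{-}\mathrm{SRC}\text{-}\mathrm{II}}
\newcommand{\Glob}[1]{#1\text{-}\mathrm{SRC}\text{-}\mathrm{I}}
\newcommand{\bphp}{\mathrm{bPHP}}
\newcommand{\Ax}{\operatorname{Ax}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Trading Symmetry Size for Proof Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolution with small symmetries, introduced by Gaevoy, restricts Krishnamurthy's symmetry rule to symmetries that move at most $k$ variables. The resulting systems are known to form hierarchies in $k$, but each separation uses a formula modified for a particular value of $k$. We ask how the proof size of one fixed, unmodified formula depends on $k$.

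We answer this question for Tseitin formulas on random regular graphs of any fixed degree $d\ge3$. For a random cubic graph on $n$ vertices, with high probability and for all $k$ at once, the shortest refutation with local $k$-symmetries has size
\[
  2^{\,n\cdot 2^{-3k/2\pm O(\sqrt k)}}
\]
up to a factor $O(n^2)$. The size therefore falls gradually and becomes polynomial at $k=(2/3+o(1))\log_2 n$. In contrast, global symmetries require size $2^{\Omega(n)}$ as long as $k\le\log_2 n-\omega(1)$.

The binary pigeonhole principle behaves in the opposite way. It is known to have refutations of size $O(n^2)$ with global symmetries of size $2\log_2 n$. We prove that local symmetries of size $2\log_2 n-1$ require size $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

The symmetry rule of Krishnamurthy~\cite{Kri85} lets a Resolution proof reuse a derivation. Once a clause has been derived, its image under a renaming of literals may be written down in one step, provided that the renaming sends the input clauses used in the derivation to input clauses. This is the \emph{local} rule. The \emph{global} rule asks the renaming to preserve the whole formula. When variables may be negated as well as permuted, the two systems are called SRC-II and SRC-I~\cite{Urq99}.

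Gaevoy~\cite{Gae26} recently treated the size of a symmetry as a resource. In his systems $\Loc{k}$ and $\Glob{k}$, each renaming moves at most $k$ variables. Every unsatisfiable formula $\Phi$ now has a whole curve of proof sizes, $k\mapsto S_{\Loc{k}}(\Phi)$. For the classical symmetric formulas this curve ends at a polynomial. What does it look like before that? In particular, are symmetries that are too small to give a polynomial proof of any use?

\subsection{Previous work}

Pigeonhole formulas and Tseitin formulas on expanders are exponentially hard for Resolution~\cite{Hak85,Urq87}, and they become easy with global symmetries of unrestricted size~\cite{Kri85,Urq99}. Schweitzer and Seebach~\cite{SS21} gave polynomial SRC-II refutations of all inconsistent linear systems of bounded width over a fixed prime field, again without a bound on the size of the symmetries. Symmetries of constant size were studied by Ben-Israel, Ben-Sasson and Karger~\cite{BBK10} in the setting of symmetry breaking.

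The closest work is~\cite{Gae26}. It shows that the binary pigeonhole principle $\bphp_n$ has refutations of size $O(n^2)$ with global symmetries of size $2\log n$, and that Tseitin formulas on grids have polynomial refutations with symmetries of constant size. The second result relies on the many short cycles of a grid. The lower bounds of~\cite{Gae26} concern modified formulas, in which extra variables make every useful symmetry larger than the allowed size. The earlier lower bounds for the local rule~\cite{AU00,Sze05} also use formulas built to lack symmetries. These arguments do not apply when small symmetries are present and really do shorten the proof.

\subsection{Our contribution}

Our main result determines the curve for Tseitin formulas on random regular graphs. Fix $d\ge3$, and put $q=d-1$ and $\kappa=d/(d-1)$. With high probability, every Tseitin formula $T$ on a random $d$-regular graph with $n$ vertices satisfies, for all $k\ge1$,
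\begin{equation}\label{eq:main}
  2^{\,n\,q^{-\kappa k-C\sqrt k}}\;\le\;S_{\Loc{k}}(T)\;\le\;Cn^2\cdot 2^{\,Ck^3\,n\,q^{-\kappa k}},
\end{equation}
where $C$ depends only on $d$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus, on average, each additional variable in a symmetry divides the \emph{exponent} of the proof size by $q^{\kappa}$, which is $2\sqrt2$ for cubic graphs. The upper bound uses only negations of variables. The lower bound holds for arbitrary $k$-symmetries.

Random regular graphs have very few short cycles, so this speed-up has a different source from the one on grids. Indeed, global symmetries need size $2^{\Omega(n)}$ on the same formulas whenever $k\le\log_q n-\omega(1)$ (Theorem~\ref{thm:global}). Figure~\ref{fig:cubic} compares the two rules.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
size of symmetries & global & local\\
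\hline
constant $k$ & $2^{\Theta(n)}$ & $2^{\,n\cdot2^{-3k/2\pm O(\sqrt k)}}$\\
\hline
$k=c\log n$, \ $0<c<2/3$ & $2^{\Theta(n)}$ & $2^{\,n^{1-3c/2+o(1)}}$\\
\hline
$k=c\log n$, \ $2/3<c<1$ & $2^{\Theta(n)}$ & $O(n^2)$\\
\hline
\end{tabular}
\caption{Proof size of Tseitin formulas on a random cubic graph, with high probability.}
\label{fig:cubic}
\end{figure}

For the binary pigeonhole principle, the passage from exponential to polynomial size takes a single step. We prove that $\Loc{(2\log n-1)}$ needs size $2^{\Omega(n)}$ to refute $\bphp_n$ (Theorem~\ref{thm:bphp}). So the symmetry size $2\log n$ in~\cite{Gae26} is exactly optimal, even for the local rule.

\subsection{Our methods}

\paragraph{Upper bounds.}
We first turn the dynamic programming used for grids in~\cite{Gae26} into a graph parameter. Vertices are removed one at a time, and the proof size is exponential in the number of clusters on the border of what remains. A removed vertex is useful because its clauses are no longer needed, so a symmetry may negate a short \emph{path} between two removed vertices.

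We pay for removing a small set of seeds. After that, a vertex can be removed for free if each of its $d$ edges starts a suitable short path to a removed vertex. This resembles bootstrap percolation with threshold $d$ in a graph of degree $\Delta\approx q^k$. The critical number of seeds for that process in random graphs is about $n/\Delta^{d/(d-1)}$~\cite{JLTV12,CFKR15}, which explains the exponent in~\eqref{eq:main}. Our process needs its own analysis, since removing a vertex destroys the paths through it.

\paragraph{Lower bounds.}
A line of a proof with symmetries stands for all clauses obtainable from it by a sequence of small symmetries. The sequence may be long, and its product may move many variables. We find properties that survive every such sequence, and then apply bottleneck counting with random restrictions~\cite{Hak85,BP96}.

For Tseitin formulas these properties are the parities of many small sets of edges. They exist because small subgraphs of a random regular graph have few independent cycles. Local sparsity plays a similar role in the lower bounds on contagious sets in~\cite{CFKR15}. It also lets us control symmetries that permute variables, in the spirit of the asymmetry results of Kim, Sudakov and Vu~\cite{KSV02}.

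\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the systems and explains how to unfold a proof. Section~\ref{sec:bphp} treats the binary pigeonhole principle, where the lower bound method takes its simplest form. Section~\ref{sec:tseitin} proves~\eqref{eq:main}, and Section~\ref{sec:global} deals with the global rule.

\section{Preliminaries}\label{sec:prelim}

A CNF formula is a set of clauses, $\var(D)$ is the set of variables of a clause $D$, and $\log$ is the binary logarithm.

\begin{definition}
A \emph{symmetry} is a permutation $\phi$ of the literals with $\phi(\lnot x)=\lnot\phi(x)$. It is a \emph{$k$-symmetry} if $\phi(x)=x$ for all but at most $k$ variables $x$.
\end{definition}

Symmetries act on assignments by $(\phi\beta)(\phi(x))=\beta(x)$. Thus $\beta$ falsifies $D$ if and only if $\phi\beta$ falsifies $\phi(D)$. For a $k$-symmetry $\phi$, the assignments $\beta$ and $\phi\beta$ differ in at most $k$ variables.

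\begin{definition}[\cite{Gae26}]
A \emph{$\Loc{k}$ refutation} of $\Phi$ is a sequence of clauses, called \emph{lines}, that ends with the empty clause. Each line $A$ carries a set $\Ax(A)\subseteq\Phi$ and has one of three forms.
\begin{enumerate}
\item $A\in\Phi$, and $\Ax(A)=\{A\}$.
\item $A$ is a resolvent of earlier lines $A_1,A_2$, and $\Ax(A)=\Ax(A_1)\cup\Ax(A_2)$.
\item $A=\phi(A_1)$ for an earlier line $A_1$ and a $k$-symmetry $\phi$ with $\phi(\Ax(A_1))\subseteq\Phi$, and $\Ax(A)=\phi(\Ax(A_1))$.
\end{enumerate}
The system $\Glob{k}$ is defined in the same way, with $\Ax(A)=\Phi$ for every line. We write $S_\Pi(\Phi)$ for the least number of lines in a refutation of $\Phi$ in the system $\Pi$.
\end{definition}

The set $\Ax(A)$ records the input clauses from which $A$ was inferred. Recording a larger set would only restrict the third rule. Weakening can be eliminated in the usual way, by replacing lines with subclauses, because this can only shrink the sets $\Ax(A)$.

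\begin{definition}
Let $\Gamma\subseteq\Phi$. A symmetry $\theta$ is \emph{$\Gamma$-admissible} if it is a product $\phi_m\cdots\phi_1$ of $m\ge0$ $k$-symmetries such that $\phi_j\cdots\phi_1(\Gamma)\subseteq\Phi$ for every $j\le m$. A \emph{copy} of a line $A$ is a pair $(\theta(A),\theta(\Ax(A)))$, where $\theta$ is $\Ax(A)$-admissible. We also call the clause $\theta(A)$ itself a copy.
\end{definition}

\begin{lemma}\label{lem:unfold}
Let $(D,\Gamma)$ be a copy of a line in a $\Loc{k}$ or $\Glob{k}$ refutation of $\Phi$.
\begin{enumerate}
\item[(a)] $\Gamma\subseteq\Phi$, and $\Gamma$ implies $D$.
\item[(b)] $D$ is an input clause or a resolvent of copies of earlier lines.
\item[(c)] Every copy $D'$ of the same line equals $\theta(D)$ for a $\Gamma$-admissible $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by induction on the line. A symmetry that is admissible for a resolvent is admissible for both premises. The copy of a line $\phi(A_1)$ given by $\theta$ is the copy of $A_1$ given by $\theta\phi$. For (c), run backwards the sequence of $k$-symmetries that produces $D$, and then run forwards the one that produces $D'$.
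\end{proof}

\section{Binary PHP}\label{sec:bphp}

\begin{definition}
Let $n=2^m$. The formula $\bphp_n$ has a \emph{row} of $m$ variables for each of $n+1$ pigeons. The value of a row is a \emph{hole} in $\F_2^m$. For every two pigeons $i\ne j$ and every hole $y$, the formula contains the clause $B(i,j,y)$ of width $2m$ that is false exactly when rows $i$ and $j$ both equal $y$.
\end{definition}

\begin{theorem}[\cite{Gae26}]
$S_{\Glob{(2\log n)}}(\bphp_n)=O(n^2)$.
\end{theorem}

In the rest of this section $k=2m-1$ and $n$ is large. Let $P(D)$ be the set of pigeons whose rows meet $\var(D)$. A \emph{placement} of $D$ is an injection of $P(D)$ into the holes that falsifies $D$.

\begin{lemma}\label{lem:placement}
Suppose that $\Gamma\subseteq\bphp_n$ implies $D$, that $|P(D)|\le n/4$, and that $\mu$ is a placement of $D$. If $\theta$ is $\Gamma$-admissible, then $P(\theta(D))=P(D)$ and $\mu$ is a placement of $\theta(D)$.
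\end{lemma}
\begin{proof}
Call the pigeons and holes not used by $\mu$ \emph{free}. Let $j$ be a free pigeon and let $i\ne j$. Let $y=\mu(i)$ if $i\in P(D)$, and let $y$ be any free hole otherwise. Extend $\mu$ to a bijection from the pigeons other than $j$ onto the holes, with $i\mapsto y$, and send $j$ to $y$ as well. This assignment falsifies $D$, and the only input clause it falsifies is $B(i,j,y)$. Hence $B(i,j,y)\in\Gamma$ for all such $i,j,y$.

Let $\theta_t=\phi_t\cdots\phi_1$ be the partial products of $\theta$. By the previous paragraph, every row is the intersection of the variable sets of two clauses of $\Gamma$. Their images under $\theta_t$ are input clauses with exactly $m$ common variables, so $\theta_t$ maps rows onto rows. Then so does $\phi_t$. A nontrivial permutation of rows moves at least $2m$ variables, so every $\phi_t$ maps each row to itself.

It follows that $\theta_t$ acts on the values of row $i$ by an affine bijection $g_{t,i}$ of $\F_2^m$. Whenever $B(i,j,y)\in\Gamma$, its image is an input clause, which means $g_{t,i}(y)=g_{t,j}(y)$. For free $i$ and $j$, the two affine maps agree on more than half of the holes and therefore coincide. Call this common map $g_t$. There are more than $k$ free rows, so $\phi_t$ is the identity on one of them. Thus $g_t=g_{t-1}=\dots=g_0$ is the identity. Finally, for $i\in P(D)$ we get $g_{t,i}(\mu(i))=g_t(\mu(i))=\mu(i)$. So $\theta\mu=\mu$, and $\mu$ falsifies $\theta(D)$.
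\end{proof}

\begin{theorem}\label{thm:bphp}
$S_{\Loc{(2\log n-1)}}(\bphp_n)\ge(24/23)^{n/8}$ for all sufficiently large powers of two $n$.
\end{theorem}
\begin{proof}
Choose a uniformly random set $X$ of $n/8$ pigeons and a uniformly random injection $\alpha$ of $X$ into the holes. Call $D$ \emph{alive} if $\alpha$ extends to an injection on $X\cup P(D)$ that falsifies $D$. The empty clause is alive, and no input clause is. If an alive clause with $|P(D)|<n/4$ is a resolvent, we can extend the injection to the pigeon of the pivot. So one of the premises is alive, and it mentions at most one more pigeon. By Lemma~\ref{lem:unfold}(b), some line has an alive copy that mentions exactly $n/4$ pigeons.

Consider a line, and fix a copy $D$ of it that mentions $n/4$ pigeons and has a placement, if there is one. By Lemmas~\ref{lem:unfold} and~\ref{lem:placement}, all such copies of this line have the same placements. So if one of them is alive, then so is $D$.

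Fix one literal of $D$ for each pigeon in $P(D)$, and generate $\alpha$ one pair at a time. Whatever happened before, the next pigeon lies in $P(D)$ with probability at least $(n/8)/(n+1)\ge1/9$. Its hole then satisfies the fixed literal with probability at least $3/8$. Hence $D$ is alive with probability at most $(23/24)^{n/8}$. The union bound over the lines finishes the proof.
\end{proof}

\section{Tseitin Formulas}\label{sec:tseitin}

From now on $d\ge3$ is fixed, $q=d-1$ and $\kappa=d/(d-1)=1+1/q$. All constants may depend on $d$. We write $k_0$ for a sufficiently large constant and assume that $n$ is large and $dn$ is even.

Let $G=(V,E)$ be a $d$-regular graph on $n$ vertices. For $U\subseteq V$, let $E(U)$ be the set of edges with an end in $U$, let $\partial U$ be the set of edges with exactly one end in $U$, and let $N(U)$ be the set of neighbours of $U$ outside $U$. We identify a subgraph $H$ with its edge set, so $|H|$ counts edges, and we identify edge sets with vectors in $\F_2^E$. The \emph{excess} $\exc(H)$ is the number of edges of $H$ minus the number of its vertices. A subgraph is \emph{even} if all its degrees are even.

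\begin{definition}
Let $\chi\colon V\to\F_2$ satisfy $\sum_v\chi(v)=1$. Take a variable $x_e$ for every edge $e$. Let $T_v$ consist of the $2^{d-1}$ clauses of width $d$ that express $\sum_{e\ni v}x_e=\chi(v)$, and let $T_U=\bigcup_{v\in U}T_v$. Then $T=T_V$ is a \emph{Tseitin formula} on $G$. We identify $x_e$ with $e$.
\end{definition}

\subsection{Random Regular Graphs}

In the \emph{pairing model}, each vertex has $d$ half-edges, and all half-edges are matched uniformly at random. A \emph{switching} replaces two pairs by two other pairs on the same four half-edges. We use the following standard facts.

\begin{theorem}[\cite{Bol88,Wor99}]\label{thm:random}
\leavevmode
\begin{enumerate}
\item[(a)] The pairing model gives a simple graph with probability bounded away from zero. Conditioned on this, the graph is a uniformly random $d$-regular graph.
\item[(b)] There is a constant $0<h\le1$ such that, with high probability, a random $d$-regular graph is $d$-connected and satisfies $|\partial U|\ge h\min(|U|,n-|U|)$ for all $U\subseteq V$.
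\item[(c)] If a function $f$ of the pairing changes by at most $c$ under every switching, then $\Pr[|f-\E f|\ge t]\le2\exp(-t^2/(dnc^2))$.
\end{enumerate}
\end{theorem}

We also need a quantitative form of local sparsity.

\begin{lemma}\label{lem:sparse}
There is a constant $\ell_0\ge17$ such that the following holds with high probability in a random $d$-regular graph. For every integer $\ell\ge\ell_0$, every subgraph $H$ with $|H|\le nq^{-\ell}\ell^{-5}$ has $\exc(H)\le|H|/\ell$.
\end{lemma}
\begin{proof}
We work in the pairing model. Deleting a vertex of degree at most one does not decrease the excess, so it suffices to exclude counterexamples of minimum degree at least two. Consider those with $m$ edges, excess $x>m/\ell$, and $v=m-x$ vertices. Choose the vertices, then two half-edges at each of them, and then $2x$ further half-edges. The number of choices is at most
\[
  \frac{n^v}{v!}\Bigl(\frac{dq}{2}\Bigr)^{v}\frac{(dm)^{2x}}{(2x)!}.
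\]
The $2m$ chosen half-edges are paired among themselves with probability
\[
  \prod_{i<m}\frac{2m-1-2i}{dn-1-2i}\le\frac{2^m\,m!}{(dn-2m)^m}\le\frac{2^m\,m!}{(dn)^m}\,e^{m^2/n}.
\]
We have $m^2/n\le m/\ell<x$, as well as $m!/v!\le m^x$ and $(2x)!\ge(2x/e)^{2x}$. So the expected number of counterexamples with these parameters is at most
\[
  q^{\ell x}\Bigl(\frac{2m}{dn}\Bigr)^{x}\Bigl(\frac{ed\ell}{2}\Bigr)^{2x}e^x
  \le\Bigl(\frac{11d\,q^{\ell}\ell^2m}{n}\Bigr)^{x}\le\Bigl(\frac{11d}{\ell^3}\Bigr)^{x}.
\]
For large $\ell_0$, the last bound has a finite sum over all $\ell\ge\ell_0$, $x\ge1$ and $m<x\ell$. The middle bound tends to zero for each fixed triple $(\ell,x,m)$. By dominated convergence, the total expectation tends to zero.
\end{proof}

Call a simple $d$-regular graph \emph{typical} if it has the properties in Theorem~\ref{thm:random}(b) and Lemma~\ref{lem:sparse}. Taking $\ell=\ell_0$, we obtain a constant $0<\gamma<1/4$ such that in a typical graph
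\begin{equation}\label{eq:sparse}
  \text{every set $Q$ of at most $\gamma n$ vertices spans at most $\tfrac{17}{16}|Q|$ edges.}
\end{equation}

\subsection{Upper Bound}

\begin{definition}
Let $k\ge2$ and $U\subseteq V$. A \emph{border vertex} of $U$ is a vertex of $U$ with a neighbour outside $U$. Two border vertices are \emph{linked} if their distance in $G[U]$ is at most $k-2$. The \emph{clusters} of $U$ are the classes of the equivalence relation generated by links, and $c_k(U)$ is their number. Let $w_k(G)$ be the minimum of $\max_i c_k(U_i)$ over all chains $V=U_0\supset U_1\supset\dots\supset U_n=\emptyset$ in which one vertex is removed at a time.
\end{definition}

The next lemma generalizes the refutation for grids in~\cite{Gae26}.

\begin{lemma}\label{lem:dp}
For $k\ge2$, every Tseitin formula $T$ on $G$ has $S_{\Loc{k}}(T)=O(n^2\,2^{w_k(G)})$.
\end{lemma}
\begin{proof}
A \emph{$U$-clause} is a clause with variable set $\partial U$ that excludes an assignment $\sigma$ with $\sum_{e\in\partial U}\sigma_e\ne\sum_{v\in U}\chi(v)$. Assign each edge of $\partial U$ to the cluster of its end in $U$, and choose one representative edge for each cluster. A $U$-clause is \emph{basic} if $\sigma$ vanishes outside the representatives. There are at most $2^{c_k(U)}$ basic clauses.

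Take two edges of $\partial U$ whose ends in $U$ are equal or linked. Together with a shortest path between these ends in $G[U]$, they form a set of at most $k$ edges that has even degree at every vertex of $U$. Negating these edges preserves $T_U$ and changes $\sigma$ in exactly the two given edges. By working along a spanning tree of such pairs in each cluster, we obtain any $U$-clause from a basic one in at most $|\partial U|$ symmetry steps. These steps are legal if the basic clause was derived from $T_U$, and then the result is also derived from $T_U$.

Take an optimal chain. We derive the basic $U_i$-clauses from $T_{U_i}$ for $i=n,n-1,\dots,0$. There are no $\emptyset$-clauses. Let $U'=U\setminus\{v\}$, and let $\sigma$ be the assignment excluded by a basic $U$-clause. Since $\partial U=\partial U'+E(\{v\})$ in $\F_2^E$, each of the at most $2^d$ extensions of $\sigma$ to $\partial U\cup E(\{v\})$ falsifies a clause of $T_v$ or a $U'$-clause. We derive these clauses in $O(n)$ steps, then weaken and resolve them to get the required clause. The only $V$-clause is the empty clause.
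\end{proof}

We build a chain in two stages. The first stage removes a fraction $k^{-7d}$ of the vertices. Put
\[
  r_0=\lceil k^3nq^{-\kappa k}\rceil,\qquad k_1=\bigl\lfloor\bigl(1-\tfrac1{2d}\bigr)\log_q n\bigr\rfloor .
\]

\begin{lemma}\label{lem:grow}
Let $k_0\le k\le k_1$. In the pairing model, with probability $1-O(k^{-3})$, there is a sequence of at least $nk^{-7d}$ distinct vertices such that every initial segment $R$ satisfies $c_k(V\setminus R)\le dr_0$.
\end{lemma}
\begin{proof}
Fix $r_0$ vertices, called \emph{seeds}. We reveal the pairing gradually. A vertex is \emph{touched} if it is a seed or one of its half-edges has been paired. Let $\eta=k^{-6}$ and $r_{\max}=\eta nq^{-k}$. In the given range of $k$ we have $r_0\le r_{\max}$. We run one round for each of the values $r=r_0,2r_0,4r_0,\dots$ not exceeding $r_{\max}$. Since $r_{\max}/r_0\le q^{k/q}$, there are at most $k$ rounds.

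A round starts with $r$ unpaired half-edges, called \emph{ports}. In the first round we take one port at each seed. The round has two parts.

\emph{Growth.} There are $k-2$ levels, and the ports are the active half-edges of the first level. In each level we reveal, one by one, the partners of the active half-edges that are still unpaired. A vertex is \emph{intact} if it was first touched in this level and still has $q$ unpaired half-edges when the level ends. The unpaired half-edges of the intact vertices are active in the next level.

\emph{Capture.} Choose $\nu=\lceil rq^{k-3}/2\rceil$ intact vertices of the last level and call them \emph{leaves}. At each leaf, designate one unpaired half-edge as its \emph{probe} and another as its \emph{spare}. Reveal the partners of all probes. A vertex that was untouched before this is \emph{captured} if all its $d$ half-edges are paired with probes. Each captured vertex nominates the spare of the leaf paired with its first half-edge. We choose $2r$ nominated spares that are still unpaired as the ports of the next round.

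The round fails if one of these choices is impossible. A round reveals at most $r(q^{k-2}+q^{k-3})\le\frac38rq^k$ pairs. So the total number of touched vertices never exceeds $r_0+\frac34\eta n\le\eta n$.

Call a revealed pair \emph{bad} if the partner belongs to a vertex that was already touched. Given the past, this has probability at most $\eta$. A level with $A$ active half-edges and $b$ bad pairs produces at least $A-2b$ intact vertices. By Markov's inequality, $b\le A/(4k)$ except with probability $4k\eta$. Hence, except with probability $4k^2\eta$, the last level has at least $rq^{k-3}(1-\frac1{2k})^{k}\ge rq^{k-3}/2$ intact vertices.

Now condition on the state before the probes are paired. There are $u\ge n/2$ untouched vertices and $M$ unpaired half-edges, where $dn/2\le M\le dn$. Let $Z$ be the number of captured vertices, and put $p_j=\prod_{i<j}\frac{\nu-i}{M-1-2i}$. Then $\E Z=up_d$ and $\E[Z(Z-1)]=u(u-1)p_{2d}$. The factors decrease with $i$ because $2\nu<M-1$. So $p_{2d}\le p_d^2$, and the variance of $Z$ is at most $\E Z$. For some constant $c>0$,
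\begin{equation}\label{eq:gain}
  \E Z\ge cn\Bigl(\frac{rq^k}{n}\Bigr)^{d}=cr\Bigl(\frac{r}{nq^{-\kappa k}}\Bigr)^{d-1}\ge ck^6r .
\end{equation}
By Chebyshev's inequality, $Z\ge\E Z/2$ except with probability $O(k^{-6})$. Given the $d$ pairs at a captured vertex, its nominated spare is paired with a probe with probability at most $\nu/(M-2d-1)\le\eta$. By Markov's inequality, at most $\E Z/4$ nominated spares are lost, except with probability $4\eta$. At least $\E Z/4\ge2r$ then remain.

So, with probability $1-O(k^{-3})$, all these estimates hold in all rounds. The last round has $r>r_{\max}/2$. By~\eqref{eq:gain}, it captures at least $\frac c2n(\eta/2)^d\ge nk^{-7d}$ vertices.

List the seeds first, and then the captured vertices in the order of rounds. Let $R$ be an initial segment and $U=V\setminus R$. Intact vertices are never captured, so they all lie in $U$. A border vertex of $U$ is a neighbour of a seed or a leaf adjacent to a captured vertex in $R$. Follow the growth path of such a leaf back towards its port. In the first round, this links the leaf to a neighbour of a seed. In a later round, it links the leaf, by a path of length $k-2$, to a leaf of the previous round that is adjacent to a vertex captured in that round, and so is a border vertex. Hence every cluster contains a neighbour of a seed, and $c_k(U)\le dr_0$.
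\end{proof}

The second stage is deterministic and costs nothing.

\begin{lemma}\label{lem:finish}
Let $G$ be typical and $k\ge k_0$. If $U\ne\emptyset$ and $|V\setminus U|\ge nk^{-7d}$, then $c_k(U\setminus\{v\})\le c_k(U)$ for some $v\in U$.
\end{lemma}
\begin{proof}
Let $R=V\setminus U$ and $t=\lfloor(k-1)/2\rfloor$. Split $U$ into the sets $L$, $M$ and $Z$ of vertices whose distance from $R$ is $1$, between $2$ and $t$, and more than $t$, respectively. Let $F=G[L\cup M]$.

Suppose first that some $v\in L$ is not a cut vertex of $F$, and put $U'=U\setminus\{v\}$. If $v$ has no neighbour in $U$, its removal just deletes the cluster $\{v\}$. Otherwise, for each vertex $u$ of $F-v$, choose a nearest border vertex $b(u)$ of $U'$ in $G[U']$. It lies at distance at most $t-1$ from $u$. For adjacent $u$ and $u'$, the vertices $b(u)$ and $b(u')$ are at distance at most $2t-1\le k-2$. The neighbours of $v$ in $U$ are border vertices of $U'$ and are connected in $F-v$, so they lie in one cluster of $U'$.

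Send $v$ to this cluster, and send every other border vertex of $U$ to its own cluster in $U'$. Linked vertices have the same image, since a linking path through $v$ splits into paths that end at neighbours of $v$. Every cluster of $U'$ is in the image. Hence $c_k(U')\le c_k(U)$.

Suppose now that every vertex of $L$ is a cut vertex of $F$. We derive a contradiction. In the block--cutvertex forest of $F$, contract all edges at the cut vertices that lie in $M$. The result is a forest whose nodes are the vertices of $L$ and certain unions of blocks, which we call \emph{pieces}. Every vertex of $M$ lies in exactly one piece, and that piece contains all its neighbours in $F$.

The vertices of $L$ have degree at least two in this forest. A piece $P$ has degree $|P\cap L|$, which is at least two if $P\cap M=\emptyset$. Otherwise, the set $N_P=N(P\cap M)$ is contained in $(P\cap L)\cup Z$ and separates $P\cap M$ from $R$. So $|N_P|\ge3$, and
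\[
  |P\cap L|-2\ge|N_P|/3-|N_P\cap Z|.
\]
In a nonempty forest, the sum of $\deg-2$ over all nodes is negative. Therefore
\[
  |N(M)|\le\sum_P|N_P|<3\sum_P|N_P\cap Z|\le3d|Z|.
\]
In particular $Z\ne\emptyset$. Since $n-|M|\ge|R|\ge k^{-7d}|M|$, expansion gives $|N(M)|\ge(h/d)k^{-7d}|M|$. Thus $|M|=O(k^{7d})\,|Z|$.

On the other hand, put $g=(1+h/d)^{\lfloor t/2\rfloor}$. The balls of radius $\lfloor t/2\rfloor$ around $R$ and around $Z$ are disjoint. As $g>k^{7d}$, expansion shows that the first ball has more than $n/2$ vertices. So the second has fewer than $n/2$, and by expansion it has at least $g|Z|$. It lies in $M\cup Z$, whence $|M|\ge(g-1)|Z|$. This is a contradiction, because $g$ is exponential in $k$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $d\ge3$ there is a constant $C$ such that the following holds with high probability for a random $d$-regular graph $G$. For every Tseitin formula $T$ on $G$ and every $k\ge1$,
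\[
  S_{\Loc{k}}(T)\le Cn^2\cdot2^{\,Ck^3nq^{-\kappa k}}.
\]
\end{theorem}
\begin{proof}
If $G$ is typical and the conclusion of Lemma~\ref{lem:grow} holds, then repeated use of Lemma~\ref{lem:finish} gives $w_k(G)\le dr_0$. By the union bound, this happens with high probability for all $k$ with $\log\log n\le k\le k_1$.

Let $k_0\le k<\log\log n$. Since $k_0$ is large, the same argument shows that $w_k\le dr_0$ has probability bounded away from zero in the pairing model. A switching affects only border vertices and links within distance $k$ of the four vertices involved. So it changes every $c_k(U)$, and hence $w_k$, by $O(d^k)=(\log n)^{O(1)}$. By Theorem~\ref{thm:random}(c), $w_k$ is within $n^{2/3}$ of its mean except with probability $\exp(-n^{1/4})$. Consequently, with high probability, $w_k(G)\le dr_0+2n^{2/3}\le2dr_0$ for all these $k$.

Lemma~\ref{lem:dp} now gives the theorem for $k_0\le k\le k_1$. At $k=k_1$ we have $r_0=1$, so the size is $O(n^2)$, and the same refutation serves for all larger $k$. For $k<k_0$, use a Resolution refutation of size $2^{O(n)}$.
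\end{proof}

\subsection{Lower Bound}\label{sec:lower}

Throughout this subsection, $G$ is typical, $T$ is a Tseitin formula on $G$, and $k\le\log n$. Put $\eps=h\gamma/160$. If $Y\subseteq E$ has at most $2\eps n$ edges, then the components of $G-Y$ with at most $n/2$ vertices contain at most $2|Y|/h\le\gamma n/40$ vertices in total. The remaining vertices form a single component, which we denote by $K(Y)$. For a clause $D$ we write $K(D)=K(\var(D))$.

An assignment is \emph{$v$-critical} if it violates the equation at $v$ and no other. Negating a path from $v$ to $v'$ turns a $v$-critical assignment into a $v'$-critical one. A clause $D$ of width at most $\eps n$ is \emph{critical} if it is falsified by a $v$-critical assignment for some $v\in K(D)$, or equivalently for every such $v$.

The clauses of $T_v$ are obtained from any one of them by changing an even number of signs. So a symmetry $\theta$ that maps one clause of $T_v$ into $T_w$ maps $T_v$ onto $T_w$. In this case we write $\theta(v)=w$. If $(D,\Gamma)$ is a copy and $D$ is critical, then $\Gamma$ meets $T_v$ for every $v\in K(D)$, because $\Gamma$ implies $D$. Lemma~\ref{lem:unfold}(c) therefore shows that
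\begin{equation}\label{eq:copies}
  \text{every copy of the same line is $\theta(D)$ for a $T_{K(D)}$-admissible $\theta$.}
\end{equation}

A $T_K$-admissible symmetry induces an injection $K\to V$ that preserves adjacency. We first show that all these injections together move few vertices.

\begin{lemma}\label{lem:rigid}
Let $R=V\setminus K$ have at most $\gamma n/40$ vertices. There is a set $W\supseteq R$ such that every $T_K$-admissible symmetry fixes all vertices outside $W$, and every component $Q$ of $G[W]$ satisfies $|Q|\le18|Q\cap R|$.
\end{lemma}
\begin{proof}
List the admissible symmetries as $\theta_0=\mathrm{id},\theta_1,\theta_2,\dots$, so that each $\theta_i$ with $i>0$ equals $\phi\theta_j$ for some $j<i$ and some $k$-symmetry $\phi$. Let $M_i$ be the set of vertices of $K$ moved by at least one of $\theta_0,\dots,\theta_i$, and let $W_i=R\cup M_i\cup N(M_i)$. If $\theta_i(v)\ne\theta_j(v)$, then $\phi$ moves an edge at $\theta_j(v)$. There are at most $2k$ such $v$, so $|W_i|\le|W_{i-1}|+2k(d+1)$.

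Assume that $|W_i|\le\gamma n$, as is the case for $i=0$. Let $Q$ be a component of $G[W_i]$ with $n_1$ vertices in $R$, $n_2$ vertices in $M_i$, and $n_3$ other vertices. Then $n_3\le dn_2$, and the vertices in $M_i$ have degree $d$ in $G[Q]$.

Let $u$ be one of the other vertices. It has a neighbour $v$ that is moved by some $\theta_j$ with $j\le i$. Since $\theta_j$ fixes $u$, the vertex $\theta_j(v)$ is a second neighbour of $u$. By injectivity, $\theta_j(v)$ is not a vertex of $K$ fixed by $\theta_j$, so it lies in $R\cup M_i$. Thus $u$ has degree at least two in $G[Q]$. By~\eqref{eq:sparse},
\[
  \tfrac d2n_2+n_3\le\tfrac{17}{16}(n_1+n_2+n_3).
\]
Together with $n_3\le dn_2$, this gives $(7d-17)n_2\le17n_1$. As $d+1\le7d-17$, we get $|Q|\le n_1+(d+1)n_2\le18n_1$.

In particular $|W_i|\le18|R|\le\gamma n/2$, so $|W_{i+1}|\le\gamma n$. By induction the conclusion holds for every $i$, and we take $W$ to be the last set $W_i$.
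\end{proof}

Given $W$, let $G/W$ be the multigraph obtained by identifying all vertices of $W$ and deleting the resulting loops. An \emph{arc} is a cycle of length at most $k$ in $G/W$. In $G$, an arc is either a cycle with at most one vertex in $W$, or a path with both ends in $W$ and all inner vertices outside $W$. Call an even subgraph of $G$ \emph{tame} if its restriction to the edges of $G/W$ is a sum of arcs.

\begin{lemma}\label{lem:tame}
Let $D$ be critical, let $K=K(D)$, and let $W$ be given by Lemma~\ref{lem:rigid}. Let $\theta$ be $T_K$-admissible, and let $\beta'$ be a $v$-critical assignment that falsifies $\theta(D)$, where $v\notin W$. Then there is an assignment $\beta$ falsifying $D$ such that $\beta+\beta'$ is a tame even subgraph.
\end{lemma}
\begin{proof}
Write $\theta=\phi_m\cdots\phi_1$ as in the definition of admissibility. Put $\beta_0=\theta^{-1}\beta'$ and $\beta_j=\phi_j\beta_{j-1}$, so that $\beta_m=\beta'$. The assignment $\beta_0$ falsifies $D$. It violates the equation at $u\in K$ exactly when $\theta(u)=v$, that is, when $u=v$.

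All partial products of $\theta$ fix the vertices outside $W$, so all the $\beta_j$ violate the same equations outside $W$. Hence $\beta_j+\beta_{j-1}$ has even degree at every vertex outside $W$. It has at most $k$ edges, so its restriction to $G/W$ decomposes into arcs. Summing over $j$, we see that the restriction of $\beta_0+\beta'$ to $G/W$ is a sum of arcs.

Let $R=V\setminus K$, and take any $v$-critical assignment $\beta^*$ that falsifies $D$. It agrees with $\beta_0$ on $\partial R$, since $\partial R\subseteq\var(D)$. Let $\beta$ equal $\beta^*$ on the edges inside $R$ and $\beta_0$ elsewhere. Then $\beta$ is $v$-critical and falsifies $D$, so $\beta+\beta'$ is even. It is tame because $\beta=\beta_0$ on the edges of $G/W$.
\end{proof}

Next we choose the clauses that serve as bottlenecks. For $A\subseteq E$, let $\rk(A)$ be the largest size of a set $B\subseteq A$ such that $G-B$ is connected. This is the rank function of the cographic matroid. It is monotone and subadditive, and adding one edge raises it by at most one. If $G-A$ has $c$ components, then $\rk(A)=|A|+1-c$. When $c\ge2$, every component has at least three boundary edges, so in all cases
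\begin{equation}\label{eq:rank}
  \rk(A)\ge|A|/3.
\end{equation}
Fix the parameters
\[
  a=\frac{54d}{h},\qquad\lambda=\frac kq+2a,\qquad\ell=\lceil\kappa k+\sqrt k\,\rceil,\qquad s=\Bigl\lfloor\frac{nq^{-\ell}\ell^{-5}}{9dk}\Bigr\rfloor .
\]

\begin{definition}
A set $Y\subseteq E$ is \emph{heavy} if some connected subgraph $H$ satisfies $s\le|H|\le\lambda\rk(Y\cap H)$. A \emph{bottleneck} is a critical clause $D$ such that $\var(D)$ is heavy and $\var(D)\setminus\{e\}$ is not heavy for some edge $e$.
\end{definition}

The following lemma is the core of the lower bound. Its proof also shows where $\kappa$ comes from. A path of length $k$ to a vertex cut off by the clause gains $q$ units of rank, so one unit of rank accounts for about $k/q$ edges. By sparsity, cancelling one unit of rank with an arc uses up $\ell-k$ of these edges. Some rank must survive once $\ell-k$ exceeds $k/q$.

\begin{lemma}\label{lem:invariants}
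Assume that $k\ge k_0$ and $s\ge k^2$. Let $D$ be a bottleneck, and let $W$ be given by Lemma~\ref{lem:rigid} for $K=K(D)$. There are $t\ge s/(10k^2)$ disjoint nonempty sets $A_1,\dots,A_t\subseteq\var(D)$, each of size at most $4\sqrt k$, such that $G-\bigcup_iA_i$ is connected and every tame even subgraph meets every $A_i$ in an even number of edges.
\end{lemma}
\begin{proof}
Put $Y=\var(D)$ and $R=V\setminus K$. Since $k\ge k_0$, we have $\lambda+a\le k$ and $\ell\ge\ell_0$.

\emph{Step 1: a small witness.} Let $H_0$ be a smallest subgraph witnessing that $Y$ is heavy, and put $\rho_0=\rk(Y\cap H_0)$. A connected graph with at least $3s$ edges splits into two edge-disjoint connected graphs with at least $s$ edges each. To see this, detach edges at one end until the graph is a tree, root it, and take a lowest vertex with at least $s$ edges below it. Collect branches below this vertex until they contain at least $s$ edges. They then contain fewer than $2s$.

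If $H_0$ could be split in this way, one of the parts would be a smaller witness, by subadditivity of the rank. Hence $|H_0|<3s$, and
\[
  k\le s/k\le\rho_0<3s.
\]

\emph{Step 2: absorbing nearby components.} Starting from $H_0$, repeat the following operation as long as possible. Choose a component $Q$ of $G[W]$ at distance at most $k$ from the current graph, such that $E(Q)$ is not yet contained in the current graph. Add a shortest path to $Q$, which may be empty, and add $E(Q)$. Let $H_1$ be the resulting connected graph, and put $\rho_1=\rk(Y\cap H_1)$.

Suppose that an operation on the current graph $H$ uses a nonempty path. Then $H$ has no vertex in $Q$. By Lemma~\ref{lem:rigid}, $Q$ contains a component $Q_0$ of $G[R]$. The set $\partial Q_0$ is contained in $Y$ and has at least $d$ edges, all leading to $K$. Both $Q_0$ and $K$ are connected in $G-(Y\cap H)$, so deleting $q$ of these edges creates no new component. The operation therefore raises the rank by at least $q$. It follows that all the paths together have at most $(k/q)(\rho_1-\rho_0)$ edges.

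For each component $Q$ used in an operation,
\[
  |E(Q)|\le18d\,|Q\cap R|\le(18d/h)\,|\partial(Q\cap R)|.
\]
The sets $\partial(Q\cap R)$ are disjoint subsets of $Y\cap H_1$. By~\eqref{eq:rank}, the sets $E(Q)$ thus contribute at most $a\rho_1$ edges. Altogether,
\begin{equation}\label{eq:H1}
  |H_1|\le\lambda\rho_0+(\lambda-2a)(\rho_1-\rho_0)+a\rho_1\le(\lambda+a)\rho_1.
\end{equation}
On the other hand, $|H_1|>\lambda(\rho_1-1)$, because $Y\setminus\{e\}$ is not heavy. Comparing this with the first inequality in~\eqref{eq:H1} gives $\rho_1<2\rho_0+\lambda/a\le7s$. So $|H_1|\le7ks$.

\emph{Step 3: adding arcs.} Add to $H_1$, one at a time, all arcs that share an edge with $H_1$. Call the result $H_2$. By Step 2, every vertex of $W$ on such an arc lies in a component $Q$ with $E(Q)\subseteq H_1$. In particular, if the arc is a path, then both its ends are already vertices of $H_1$. So an arc that adds anything adds at most $k$ edges and raises the excess by at least one. Since $\exc(H_1)\ge-1$, every intermediate graph $H$ satisfies
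\begin{equation}\label{eq:H2}
  |H|\le|H_1|+k(\exc(H)+1).
\end{equation}
As long as $|H|\le9dks$, Lemma~\ref{lem:sparse} gives $\exc(H)\le|H|/\ell$. As $k/\ell\le1-1/d$, inequality~\eqref{eq:H2} then yields $|H|\le d(|H_1|+k)\le9dks-k$. The next arc therefore keeps the size at most $9dks$, and by induction Lemma~\ref{lem:sparse} applies to $H_2$.

Combining $\ell\exc(H_2)\le|H_2|$ with~\eqref{eq:H1}, \eqref{eq:H2} and $\rho_1\ge k$, we obtain
\begin{equation}\label{eq:excess}
  \exc(H_2)\le\frac{|H_1|+k}{\ell-k}\le\frac{k/q+3a+1}{k/q+\sqrt k}\,\rho_1\le\Bigl(1-\frac1{\sqrt k}\Bigr)\rho_1 .
\end{equation}
The last inequality uses $q\ge2$ and $k\ge k_0$.

\emph{Step 4: localizing tame subgraphs.} We claim that every tame even subgraph $\zeta$ agrees on $H_1$ with an even subgraph $\zeta'$ of $H_2$. Write the restriction of $\zeta$ to $G/W$ as a sum of arcs. Let $\zeta'$ be the sum of those arcs in it that share an edge with $H_1$, together with the edges of $\zeta$ inside the components $Q$ of $G[W]$ that satisfy $E(Q)\subseteq H_1$. Then $\zeta'\subseteq H_2$. By Step 2, every edge of $H_1$ with both ends in $W$ lies inside such a component, so $\zeta'=\zeta$ on $H_1$.

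At a vertex outside $W$, the degree of $\zeta'$ is even because this holds for each arc. At a vertex of a component with $E(Q)\subseteq H_1$, it equals the degree of $\zeta$. At every other vertex of $W$ it is zero. This proves the claim.

\emph{Step 5: small cuts.} Choose $B\subseteq Y\cap H_1$ with $|B|=\rho_1$ and $G-B$ connected. By~\eqref{eq:excess}, deleting the edges of $B$ from $H_2$ leaves at least $\rho_1-\exc(H_2)\ge\rho_1/\sqrt k\ge2$ components, counting isolated vertices. The edges of $H_2$ that leave a given component form a nonempty cut of $H_2$ contained in $B$. A cut of $H_2$ meets every even subgraph of $H_2$ evenly. By Step 4, these cuts meet every tame even subgraph evenly.

Each edge of $B$ belongs to the cuts of at most two components. So at least $\rho_1/(2\sqrt k)$ components have a cut of size at most $4\sqrt k$, and each such cut meets the cuts of at most $4\sqrt k$ other components. A greedy choice gives at least $\rho_1/(10k)\ge s/(10k^2)$ disjoint cuts, as required.
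\end{proof}

We now define the random restriction. Put each edge into a set $X$ independently with probability $p=\eps/d$. By Markov's inequality, $|X|\le\eps n$ with probability at least $1/2$. In that case, let $v_0$ be the first vertex of $K(X)$ in some fixed order, and let $\alpha$ be a uniformly random $v_0$-critical assignment. The $v_0$-critical assignments form a coset of the space of even subgraphs. Hence, given $X$, the values of $\alpha$ on any set $B$ with $G-B$ connected are independent uniform bits.

Call a clause $D$ of width at most $\eps n$ \emph{alive} if $|X|\le\eps n$ and $D$ is falsified by a $v$-critical assignment that agrees with $\alpha$ on $X$, for some $v\in K(X\cup\var(D))$. As before, ``some $v$'' can be replaced by ``every $v$''. An alive clause is critical.

\begin{lemma}\label{lem:walk}
Fix a $\Loc{k}$ or $\Glob{k}$ refutation of $T$, and suppose that $|X|\le\eps n$. There is a sequence of alive copies that starts with the empty clause and ends with a clause of width $\lfloor\eps n\rfloor$, in which each clause has at most one variable that is absent from its predecessor.
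\end{lemma}
\begin{proof}
The empty clause is alive. A clause of $T_u$ is not alive, since deleting its variables isolates $u$. So, by Lemma~\ref{lem:unfold}(b), an alive copy $D$ of width less than $\lfloor\eps n\rfloor$ is a resolvent of copies of earlier lines, say with pivot $e$. Take $v\in K(X\cup\var(D)\cup\{e\})$ and a $v$-critical assignment witnessing that $D$ is alive. This assignment falsifies one of the premises and witnesses that this premise is alive. Each step moves to an earlier line, so the process must reach width $\lfloor\eps n\rfloor$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every fixed $d\ge3$ there is a constant $C$ such that the following holds for every sufficiently large typical graph $G$, and hence with high probability for a random $d$-regular graph. For every Tseitin formula $T$ on $G$ and every $k\ge1$,
\[
  S_{\Loc{k}}(T)\ge2^{\,nq^{-\kappa k-C\sqrt k}}.
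\]
\end{theorem}
\begin{proof}
By monotonicity in $k$, we may assume that $k\ge k_0$, at the cost of increasing $C$. If $s<k^2$, the exponent in the statement is at most one for a suitable $C$, and there is nothing to prove. So let $s\ge k^2$, which also implies $k\le\log n$.

Fix a refutation with $S$ lines. The empty set is not heavy, and supersets of heavy sets are heavy. By~\eqref{eq:rank}, every set of $\lfloor\eps n\rfloor$ edges is heavy, with witness $H=G$. So the first clause in Lemma~\ref{lem:walk} with a heavy variable set is a bottleneck. Thus, with probability at least $1/2$, some line has an alive copy that is a bottleneck.

Being a bottleneck does not depend on $X$ and $\alpha$. Consider a line that has a bottleneck copy $D$. Fix $D$, the set $W$, and the sets $A_1,\dots,A_t$ from Lemma~\ref{lem:invariants}. All assignments that falsify $D$ have the same parity $b_i$ on $A_i$.

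Suppose that some copy $D'$ of this line is alive. Since $|W|<n/2$, this is witnessed by a $v$-critical assignment $\beta'$ with $v\notin W$. By~\eqref{eq:copies} and Lemmas~\ref{lem:tame} and~\ref{lem:invariants}, $\beta'$ has parity $b_i$ on every $A_i$. Hence $\alpha$ has parity $b_i$ on every $A_i$ contained in $X$. The sets $A_i$ are disjoint and nonempty, and $G-\bigcup_iA_i$ is connected. So this event has probability at most
\[
  \E\bigl[2^{-|\{i\,:\,A_i\subseteq X\}|}\bigr]=\prod_{i=1}^t\bigl(1-\tfrac12p^{|A_i|}\bigr)\le\exp\Bigl(-\frac{s\,p^{4\sqrt k}}{20k^2}\Bigr).
\]
The union bound over the lines gives $S^2\ge2S\ge\exp\bigl(s\,p^{4\sqrt k}/(20k^2)\bigr)$. Since $p$ is a constant and $s\ge nq^{-\kappa k-O(\sqrt k)}$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}. For logarithmic symmetries they take the following form.

\begin{corollary}\label{cor:log}
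Fix $d\ge3$ and $c>0$, and let $k=\lfloor c\log_qn\rfloor$. With high probability, every Tseitin formula $T$ on a random $d$-regular graph satisfies
\[
  S_{\Loc{k}}(T)=
  \begin{cases}
    2^{\,n^{1-\kappa c+o(1)}}&\text{if }c<1-1/d,\\
    O(n^2)&\text{if }c>1-1/d.
  \end{cases}
\]
\end{corollary}

\section{Separating Local Symmetries from Global Symmetries}\label{sec:global}

The refutations of Theorem~\ref{thm:upper} negate paths between removed vertices. The global rule cannot do this, and the speed-up disappears.

\begin{theorem}\label{thm:global}
Fix $d\ge3$, and let $k=k(n)\le\log_qn-\omega(1)$. With high probability, every Tseitin formula $T$ on a random $d$-regular graph satisfies $S_{\Glob{k}}(T)\ge2^{\delta n}$, where $\delta>0$ depends only on $d$.
\end{theorem}
\begin{proof}
In the pairing model, the expected number of cycles of length $j\le\log n$ is at most $\frac1{2j}(dqn)^j(dn-2j)^{-j}=O(q^j/j)$. So the set $E_0$ of edges that lie on cycles of length at most $k$ has expected size $O(q^k)=o(n)$. We may assume that $G$ is typical and that $|E_0|\le\eps n/4$.

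Lemma~\ref{lem:rigid} with $K=V$ gives $W=\emptyset$. Thus a $k$-symmetry that preserves $T$ fixes every vertex, and so it sends each variable to itself or to its negation. The negated edges form an even subgraph with at most $k$ edges, which lies in $E_0$. Consequently, all copies of a line in a $\Glob{k}$ refutation have the same literals outside $E_0$.

Use the random restriction of Section~\ref{sec:lower}. By Lemma~\ref{lem:walk}, with probability at least $1/2$ some line of width $\lfloor\eps n\rfloor$ has an alive copy. Any line of this width has at least $\eps n/2$ variables outside $E_0$. By~\eqref{eq:rank}, they include a set $B$ with $|B|\ge\eps n/6$ and $G-B$ connected. If a copy is alive, then $\alpha$ falsifies all literals of the line on $B\cap X$. This has probability at most $(1-p/2)^{\eps n/6}$, and the union bound completes the proof.
\end{proof}

\begin{corollary}
Fix $d\ge3$ and constants $c>1-1/d$ and $0<c'<1$. With high probability, Tseitin formulas on a random $d$-regular graph have refutations of size $O(n^2)$ with local symmetries of size $c\log_qn$, and require size $2^{\Omega(n)}$ with global symmetries of size $c'\log_qn$.
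\end{corollary}

\section{Conclusion and Open Problems}

The two basic families of symmetric formulas respond differently to a bound on the size of local symmetries. The binary pigeonhole principle passes from exponential to quadratic size when one more variable is allowed. Tseitin formulas on random regular graphs get easier at a steady rate, given by the exponent of a percolation process.

The exponents in~\eqref{eq:main} differ by a factor $q^{O(\sqrt k)}$. The loss arises because each set $A_i$ must lie entirely inside the random restriction. We do not know whether the gap can be reduced to a polynomial in $k$.

Lemma~\ref{lem:dp} holds for every $d$-regular graph, whereas our lower bound needs the local sparsity of random graphs. Does $w_k(G)$, or a version of it based on branch decompositions, govern the proof size on all graphs of bounded degree? Are random regular graphs the hardest ones for a given $k$?

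Finally, Ramsey formulas are among the motivating examples for small local symmetries in~\cite{Gae26}. It would be interesting to know whether their proof size falls gradually with $k$ or drops abruptly.

\end{document}
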